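# Read-Once Continuous Chain of Thought Needs Θ(√D) Bits per Thought for Long Signed Sums of Integers up to D

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous chain of thought (CoT2) lets a model carry many partial solutions in one token. Gozeten et al. illustrate this on the Minimum Non-Negative Sum (MNNS) task, with a transformer that reads $n$ integers one at a time and stores all $2^n$ signed sums. We determine how small such thoughts can be for *read-once* reasoners, whose $t$-th step sees only the previous thought and the $t$-th integer. For integers in $\{1,\dots,D\}$ and any $n\ge\sqrt D$, exact deterministic reasoning takes $\Theta(\sqrt D)$ bits per thought. For $2\le n=o(\sqrt D)$, the optimum is $(1+o(1))(n-1)\log_2(D/n^2)$ bits. A CoT2 model with one attention head and a multilayer feed-forward block of size $\mathrm{poly}(D)$ attains these bounds up to a constant factor. The proof rests on a counting form of the Szemerédi–Vu theorem: only $2^{\Theta(\sqrt D)}$ multisets of $\{1,\dots,D\}$ have no $2D$-term arithmetic progression among their subset sums. In contrast, if the updates and answer scores of a read-once reasoner are linear in the thought, its dimension is $\Omega(D/\log^2D)$ at $D=200n$ and $\Omega(2^{n/2}/n^2)$ for $D\ge2^n$, even with exact real arithmetic.

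## 1 Introduction

Reasoning with continuous tokens (Hao et al., 2024) is attractive for search because one vector can hold a whole frontier of states. Gozeten et al. (2025) develop this idea as CoT2 and study it on MNNS: given $n$ positive integers, choose signs that make their sum non-negative and as small as possible. Their Proposition 1 solves the task with embedding dimension $2^{n+1}+n+2$. They also give a packing bound of $\Omega(B\log(v/B))$ dimensions for robustly recovering an arbitrary set of $B$ states out of $v$.

These results leave open how much a thought must hold to solve the task. Reachable sets are far from arbitrary, and the model never has to recover them. We settle this question for the access pattern of their construction, in which each step combines the last thought with the next integer. Our contributions are as follows.

- **Optimal memory:** For integers up to $D$, we find the optimal number of bits per thought up to an absolute constant, for all $n\ge2$ and $D\ge4$. We find the leading constant when $n=o(\sqrt D)$. The requirement stops growing at $\Theta(\sqrt D)$ bits (Propositions 2 and 3).
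- **A counting theorem for subset sums:** Every multiset of integers up to $D$ either has a description of $O(\sqrt D)$ bits or has a long progression among its subset sums (Proposition 1). This strengthens the theorem of Szemerédi and Vu (2006), and the proof is an efficient algorithm.
- **The cost of linearity:** The analysis of Gozeten et al. assumes that superposed traces evolve linearly. A read-once model that obeys this assumption at every step, including the last, can need almost quadratically more dimensions than the optimum. For $n$-bit integers it needs exponentially more (Proposition 4).

Section 2 fixes the model, Section 3 describes the compressed thought, and Section 4 states the bounds. Sections 5 and 6 discuss earlier work and limitations. The appendix contains the proofs.

## 2 Problem Setup

**Notation.** We write $[D]=\{1,\dots,D\}$, and $\log$ has base 2. All implied constants are absolute. For a multiset $A$ of positive integers, $|A|$ counts elements with multiplicity and $T(A)$ is their total. The set of subset sums, including $0$, is $\Sigma(A)$, and its image in $\mathbb Z_m$ is $\Sigma_m(A)$. We call $A$ *complete modulo $m$* if $\Sigma_m(A)=\mathbb Z_m$. The multiset $qA$ is obtained by multiplying every element by $q$. The multiset $A/q$ consists of the multiples of $q$ in $A$, each divided by $q$.

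The signed sums of $A$ form the symmetric set $\mathcal S(A)=\{2s-T(A):s\in\Sigma(A)\}$. Thus
$$\mathrm{MNNS}(A)=\min\{|s|:s\in\mathcal S(A)\}.$$

**Read-once reasoners.** On input $(a_1,\dots,a_n)\in[D]^n$, a read-once reasoner starts from a fixed $z_0$ and computes
$$z_t=F_t(z_{t-1},a_t),\qquad t=1,\dots,n.$$
Here $z_1,\dots,z_{n-1}$ are thoughts and $z_n$ is the answer. The maps $F_t$ are arbitrary and may depend on $n$ and $D$. The *width* is the largest number of distinct thoughts that occur at one step, over all inputs. Let $W(n,D)$ be the least width of a reasoner that returns MNNS on every input. Then $\log W(n,D)$ is the optimal number of bits per thought.

In CoT2, a thought is a convex combination of token embeddings with softmax weights. The construction of Gozeten et al. is read-once: attention fetches $a_t$, and a feed-forward block combines it with $z_{t-1}$. We absorb its final read-off into $F_n$.

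## 3 A Compressed Thought for MNNS

The input $1,2,\dots,D$ has more than $D^2/2$ signed sums, and even the set of distinct integers in a prefix can take $D$ bits to describe. The next result shows that every prefix without a much shorter description has strong arithmetic structure.

Call a multiset $A$ in $[D]$ **$q$-saturated** if it contains a sub-multiset $qR$ such that $T(R)\ge10D$ and $\Sigma(R)$ contains every integer in $[\frac25T(R),\frac35T(R)]$.

**Proposition 1 (Short or saturated).** *Let $D\ge4$. Given a multiset $A$ in $[D]$, an algorithm running in time $\mathrm{poly}(D,|A|)$ returns one of the following:*

1. *A code from which $A$ can be recovered in time $\mathrm{poly}(D)$. In this case $|A|=O(D)$, and for every real $\rho\ge1$ the length of the code is at most*
$$|A|\log\rho+O\big(\sqrt{D/\rho}+\log^5D\big).$$
2. *An integer $q\in[D]$ such that $A$ is $q$-saturated.*

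**Corollary (Counting multisets without long progressions).** *The number of multisets in $[D]$ whose subset sums contain no $2D$-term arithmetic progression is $2^{\Theta(\sqrt D)}$.*

Indeed, such a multiset is not saturated, so taking $\rho=1$ gives it a code of length $O(\sqrt D)$. Conversely, every subset of $[\lfloor\sqrt D\rfloor]$ qualifies, since it has at most $D+1$ subset sums.

The property passes to sub-multisets, and a set of size $s$ has $2^s$ subsets. The corollary therefore implies the Szemerédi–Vu theorem that $C\sqrt D$ distinct integers in $[D]$ force such a progression.

**The update rule.** The reasoner stores the code of its whole prefix until Proposition 1 reports a modulus $q$. From then on, the answer depends only on the signed sums modulo $2q$, whatever integers follow (Lemma 5). The reasoner keeps $q$, the total modulo $2q$, and the code of a sub-multiset with the same subset sums modulo $q$ (Lemma 1).

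## 4 Theoretical Analysis of Read-Once Reasoning

### 4.1 The Optimal Size of a Thought

Define
$$k=\min\{n,\lfloor\sqrt D\rfloor\},\qquad \Lambda=k\log(2D/k^2).$$

**Proposition 2 (Optimal memory).** *For all $n\ge2$ and $D\ge4$,*
$$\Lambda/6\le\log W(n,D)\le O(\Lambda).$$
*In particular, $\log W(n,D)=\Theta(\sqrt D)$ for all $n\ge\sqrt D$. If $D\to\infty$ and $2\le n=o(\sqrt D)$, then*
$$\log W(n,D)=(1+o(1))\,(n-1)\log(D/n^2).$$
*The upper bounds are attained with steps computable in time $\mathrm{poly}(D)$.*

**Remark.** Sampling does not change the order of growth for $n\ge\sqrt D$. A read-once reasoner with random steps that succeeds with probability $2/3$ on every input still needs $\Omega(\sqrt D)$ bits (Appendix A.3).

The next statement expresses Proposition 2 in terms of budget and embedding dimension. As in the construction of Gozeten et al., softmaxes are taken in the limit of large logits.

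**Proposition 3 (Optimal CoT2 construction).** *For $n\ge2$ and $D\ge4$, MNNS is solved by a read-once CoT2 model with embedding dimension $O(\Lambda)$, one attention head, and a multilayer ReLU feed-forward block of size $\mathrm{poly}(D)$. Every thought is the uniform average of $B=O(\Lambda)$ tokens from a fixed set of $2B$ tokens.*

*Conversely, consider any read-once reasoner that is correct on all inputs. If its thoughts are uniform averages of $B$ tokens from a vocabulary of size $v$, then $B\log(e(1+v/B))\ge\Lambda/6$. If its thoughts have $d$ coordinates of $\beta$ bits each, then $d\beta\ge\Lambda/6$.*

For long inputs, $O(\sqrt D)$ thought tokens thus suffice when they may be superposed. A read-once reasoner that passes on a single token needs a vocabulary of size $2^{\Omega(\sqrt D)}$.

### 4.2 The Cost of Propagating Traces Linearly

Assumption 1 of Gozeten et al. says that the output on a mixture of tokens is the same mixture of the outputs on those tokens. Each step is then an affine function of the thought, and one extra coordinate makes it linear.

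Accordingly, a **linear reasoner** of dimension $d$ has thoughts $z_t=M_{t,a_t}z_{t-1}\in\mathbb R^d$ for $t<n$, and a vector of answer scores $M_{n,a_n}z_{n-1}$. The real matrices $M_{t,a}$ are arbitrary. We require only that the correct answer has the strictly largest score on every input.

**Proposition 4 (Lower bound for linear reasoners).** *For all sufficiently large $n$, a linear reasoner for MNNS has dimension*
$$d=\Omega\!\left(\frac{\sqrt{nD}}{\log^2D}\right)\ \text{ if }200n\le D\le2^{n/2},\qquad d=\Omega\!\left(\frac{2^{n/2}}{n^2}\right)\ \text{ if }D\ge2^n.$$

At $D=200n$, this is $\Omega(D/\log^2D)$ real coordinates, against $O(\sqrt D)$ bits in Proposition 2. At $D=2^n$, it is exponential in $n$, against $O(n^2)$ bits.

For comparison, dimension $2nD+1$ always suffices for a linear reasoner. It can count the signings that reach each partial sum, and score the answer $s\ge0$ by its count times $4^{-ns}$. In the first regime, no linear reasoner improves on this by more than a square root and logarithmic factors.

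Proposition 4 does not apply to the specific transformer of Gozeten et al., whose final read-off is nonlinear.

## 5 Related Work

Zhu et al. (2025) use superposed thoughts for graph reachability, and Suleymanzade et al. (2026) use MNNS to test search over partial sums. Dinh and Pham (2026) give capacity thresholds for recovering a frontier from random embeddings. Like the packing bound of Gozeten et al., these thresholds concern the recovery of superposed states. Our lower bounds require only a correct final answer.

The closest mathematical work concerns dense subset sums. Szemerédi and Vu (2006) proved that $C\sqrt D$ distinct integers force a long progression, and Conlon, Fox and Pham (2021) obtained a homogeneous progression. We borrow from the latter the idea of turning modular completeness into growth over the integers (Lemma 4). The growth function in Lemma 1 goes back to Erdős and Heilbronn (1964) and Olson (1968). DeVos et al. (2007) used it in general abelian groups. Nguyen and Vu (2009) count incomplete sequences of bounded multiplicity modulo a prime.

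In algorithms, removing the few elements that avoid a common divisor is due to Galil and Margalit (1991), with an extension to multisets by Bringmann and Wellnitz (2021). This literature makes a memory bound of $\sqrt D\,\mathrm{polylog}\,D$ plausible, although we have not seen one stated. It controls the *number* of exceptional integers, and listing $\sqrt D$ of them already costs order $\sqrt D\log D$ bits. We remove this logarithm by encoding them inside shrinking containers, in the spirit of Kleitman and Winston (1982).

The lower bound in Proposition 2 is elementary. It is related to the count of distinct subset-sum sets of partitions by Deléglise, Erdős and Nicolas (1999). Proposition 4 combines Forster's sign-rank method (Forster et al., 2001) with a spacing argument familiar from the large sieve.

## 6 Conclusion

Read-once reasoning for MNNS takes $\Theta(\sqrt D)$ bits per thought on long inputs, and fully linear propagation of traces cannot in general attain a comparable dimension. The lower bounds do not cover models that revisit the prompt or earlier thoughts. The upper bound measures the thought, while the feed-forward block has polynomial size and depth, and we make no claim that training finds it. The optimal dimension of linear reasoners remains open within a roughly quadratic gap in the first regime of Proposition 4.

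# Appendix

## A Theoretical Details

Appendix A.1 builds the codes. Appendices A.2–A.5 prove Propositions 1–4 in order.

### A.1 Short Codes for Modular Subset Sums

Fix $D\ge4$. All codes are self-delimiting and decodable in time $\mathrm{poly}(D)$. A code for $A$ has *overhead* $h(\rho)$ if its length is at most $|A|\log\rho+h(\rho)$ for every $\rho\ge1$. The code itself does not depend on $\rho$. Overheads add under disjoint unions. Recording a modulus, scale, count or dilation factor adds $O(\log D)$.

We say that a procedure's output $A$ is **short at scale $x$** if $|A|=O(x)$ and it comes with a code of overhead $O(\sqrt{x/\rho}+\log^cD)$, for a constant $c$. Summing a geometric series gives the following rule.

**Composition rule.** Suppose $A$ is a disjoint union of dilates of short pieces with scales in $[1,x]$. Suppose also that each interval $(x/2^{i+1},x/2^i]$ contains the scales of $O(1)$ pieces. Then $A$ is short at scale $x$, with $c$ increased by one.

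We nest this rule three times, starting from $c=2$, so all constants are absolute.

**Lemma 1 (Core for one modulus).** *Let $m\le x\le D$ be positive integers and let $A$ be a multiset in $[x]$. In polynomial time one can find $A'\subseteq A$ with $\Sigma_m(A')=\Sigma_m(A)$ that is short at scale $x$, with $c=3$.*

*Proof.* For nonempty $S\subseteq\mathbb Z_m$, put
$$\lambda_S(a)=|(S+a)\setminus S|,\qquad B_t(S)=\{a\in\mathbb Z_m:\lambda_S(a)\le t\}.$$
The function $\lambda_S$ is symmetric and subadditive. In the identity $\sum_a|(S+a)\cap S|=|S|^2$, each $a\in B_{|S|/2}(S)$ contributes at least $|S|/2$, and $a=0$ contributes $|S|$. Hence
$$|B_{|S|/2}(S)|<2|S|.\tag{1}$$

*Claim.* If $0<t\le|S|/2$ and $B=B_t(S)$ has more than $24t$ elements, then the subgroup $H$ generated by $B$ satisfies $|H|<2|S|$.

Let $r=\lfloor|S|/(2t)\rfloor\ge|S|/(4t)$. In the Cayley graph of $H$ generated by $B$, the ball of radius $r$ about $0$ lies in $B_{|S|/2}(S)$ by subadditivity. Suppose this ball is not all of $H$. For each $i$ with $0\le3i\le r-1$, choose $y_i$ at distance exactly $3i$ from $0$. The sets $y_i+B$ are disjoint and lie in the ball. The ball then has more than $(r/3)\cdot24t\ge2|S|$ elements, contradicting (1). So the ball is $H$, and (1) proves the claim.

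*One run.* A run starts with $S=\{0\}$ and a pool of integers. To *select* $a$, move one copy of it from the pool to the output and replace $S$ by $S\cup(S+a)$. Thus $S$ is always the set of subset sums modulo $m$ of the integers selected in this run.

First, as long as some $a$ in the pool has $\lambda_S(a)>|S|/2$, select it. Each selection multiplies $|S|$ by more than $3/2$, so these integers can be listed in $O(\log^2D)$ bits. Then set $t=|S|/2$ and repeat the following steps.

1. If $t<1$, stop.
2. If $|B_t(S)|>24t$, stop.
3. Perform a *stage*: as long as some $a$ in the pool has $\lambda_S(a)>t/2$ for the current $S$, select it. Then halve $t$.

At the start of each repetition, $t\le|S|/2$ and every integer in the pool has its residue in $B_t(S)$. Every selection enlarges $S$, so a run selects fewer than $m$ integers.

*The code of a run.* Consider a stage and put $\kappa=2m/t$. The stage selects $j\le\kappa$ integers. They all belong to the container
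$$\mathcal C=\{a\in[x]:a\bmod m\in B_t(S)\},$$
where $S$ is taken at the start of the stage. Its size is at most $24t\lceil x/m\rceil\le96x/\kappa$.

The decoder can compute $\mathcal C$ from the earlier selections, because $S$ does not depend on their order. We therefore record only $j$ and the lexicographic rank of the selected multiset among the multisets of size $j$ in $\mathcal C$. With $y=96x/\rho$, the number of these multisets is
$$\binom{|\mathcal C|+j-1}{j}\le\prod_{i=1}^j\Big(1+\frac{|\mathcal C|}{i}\Big)\le\rho^j\prod_{1\le i\le\kappa}\Big(1+\frac{y}{\kappa i}\Big).$$
For $0<\gamma<1$ we have $\ln(1+u)\le u^\gamma/\gamma$. The natural logarithm of the last product is thus at most
$$\frac{y^\gamma\kappa^{1-2\gamma}}{\gamma(1-\gamma)}.$$
Use $\gamma=1/4$ when $\kappa\le\sqrt y$, and $\gamma=3/4$ otherwise. Since $\kappa$ doubles between stages, the bounds form two geometric series with total $O(\sqrt y)$. There are $O(\log D)$ stages. Hence the output of a run is short at scale $x$, with $c=2$.

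*Combining runs.* Begin with the pool $A$. If a run stops in step 1, every remaining $a$ has $S+a=S$. The pool adds no subset sums, so we discard it and finish.

If a run stops in step 2, the pool lies in the subgroup $H$ of the claim. There are two cases.

- Suppose $H=g\mathbb Z_m$ with $g\mid m$ and $g\ge2$. Divide the pool by $g$, and continue with modulus $m/g$ and scale $\lfloor x/g\rfloor$. Preserving the subset sums of the divided pool modulo $m/g$ preserves those of the pool modulo $m$.
- Suppose $H=\mathbb Z_m$. Then $|S|>m/2$. Start a fresh run on the pool with the same modulus. If this case occurs again, with a set $S'$, then $S+S'=\mathbb Z_m$ by the pigeonhole principle, so we discard the pool and finish.

Each scale has at most two runs, and successive scales decrease by a factor of at least two. The composition rule completes the proof. ∎

**Lemma 2 (The remainder is divisible).** *Let $m$ be the least modulus for which $A$ is not complete. If $A'\subseteq A$ and $\Sigma_m(A')=\Sigma_m(A)$, then $m\ge2$ and $m$ divides every element of $A\setminus A'$.*

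*Proof.* Every multiset is complete modulo 1. For $a\in A\setminus A'$ we have $\Sigma_m(A')+a\subseteq\Sigma_m(A)$, so $\Sigma_m(A)$ is invariant under adding $a$. It is therefore a proper subset of $\mathbb Z_m$ that is a union of classes modulo $g=\gcd(a,m)$. Then $A$ is not complete modulo $g$, and minimality gives $g=m$. ∎

Call a multiset **$x$-universal** if it is complete modulo every $m\le x$.

**Lemma 3 (Core for all moduli).** *Let $x\le D$ and let $A$ be a multiset in $[x]$. In polynomial time one can find $A'\subseteq A$ with $\Sigma_m(A')=\Sigma_m(A)$ for every $m\le x$ that is short at scale $x$, with $c=4$.*

*Proof.* For $x=1$, take $A'$ empty. Assume $x\ge2$. Call $P$ *poor* if $P/q$ is not $x$-universal for any $q\in[x]$. The empty multiset is poor, and the property can be tested by dynamic programming.

We first encode an entire poor multiset $P$ in $[x]$. Maintain its uncoded part as $qR$, starting with $q=1$ and $R=P$. While $R$ is nonempty, it is a sub-multiset of $P/q$ with $q\le x$. So the least modulus $m$ for which $R$ is not complete is at most $x$. Apply Lemma 1 to $R$ with this modulus, at scale $\max\{m,\lfloor x/q\rfloor\}$, and encode and remove the result. By Lemma 2, the rest is divisible by $m$. Divide it by $m$ and replace $q$ by $qm$.

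If $m>\lfloor x/q\rfloor$, the rest is empty. All rounds except possibly the last therefore have scale $\lfloor x/q\rfloor$, and $q$ at least doubles in each round. By the composition rule, $P$ is short at scale $x$, with $c=4$.

If $A$ is poor, return $A$. Otherwise, add its elements one at a time until they first form a multiset $P$ that is not poor. This $P$ is a poor multiset plus one element, so it is short. Choose $q$ such that $P/q$ is $x$-universal. Apply Lemma 1 to $A\setminus P$ with modulus $q$ to obtain $P'$, and return $A'=P\uplus P'$.

Fix $m\le x$. The subset sums of the multiples of $q$ in $P$ fill the subgroup $q\mathbb Z_m$. Hence $\Sigma_m(P)$ is invariant under adding $q$. Every subset sum of $A\setminus P$ is congruent modulo $q$ to one of $P'$. It follows that $\Sigma_m(A')=\Sigma_m(A)$. ∎

### A.2 Proof of the Short-or-Saturated Dichotomy

**Lemma 4 (Five universal parts).** *If a multiset $R$ in $[x]$ contains five disjoint $x$-universal sub-multisets, then $\Sigma(R)$ contains every integer in $[\frac25T(R),\frac35T(R)]$.*

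*Proof.* A *hole* of $P$ is an integer in $[0,T(P)]\setminus\Sigma(P)$. Suppose $P$ is complete modulo $a$, and add $a$ to it. In each class modulo $a$, the largest old sum plus $a$ is a new sum. The interval gains $a$ integers and the set of sums gains at least $a$, so the number of holes does not increase.

Order the five parts $P_1,\dots,P_5$ by their totals $T_1\le\dots\le T_5$. Put $h=T_1+T_2$, so that $h\le\frac25T(R)$. Let $X=P_1\uplus P_3$ and $Y=R\setminus X$. Building $X$ from $P_1$ and $Y$ from $P_2$ shows that they have at most $T_1$ and $T_2$ holes, respectively. Also $T(X),T(Y)\ge h$.

For an integer $\tau\in[h,T(R)-h]$, the number of integer pairs in $[0,T(X)]\times[0,T(Y)]$ with sum $\tau$ is
$$1+\min\{\tau,\ T(R)-\tau,\ T(X),\ T(Y)\}>h.$$
Some pair avoids all holes, so $\tau\in\Sigma(R)$. ∎

**Proof of Proposition 1.** Maintain the uncoded part of $A$ as $qR$, starting with $q=1$ and $R=A$.

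Suppose $T(R)\ge10D$, and let $x=\lfloor D/q\rfloor$. Apply Lemma 3 five times at scale $x$, each time to what is left of $R$, to obtain disjoint parts $P_1,\dots,P_5$. If all five are $x$-universal, Lemma 4 shows that $A$ is $q$-saturated, and we return $q$.

Otherwise some $P_i$ is not $x$-universal, and neither is the multiset from which it was drawn. By Lemma 2, everything left after removing the five parts is divisible by some $m\in[2,x]$. Encode the five parts, divide the rest by $m$, replace $q$ by $qm$, and repeat.

Once $T(R)<10D$, record $T=T(R)$, $j=|R|$, and the rank of $R$ among the $p(T,j)$ partitions of $T$ into $j$ parts. Ranking and unranking take polynomial time by the usual recurrence for $p(T,j)$. For any $u>0$,
$$p(T,j)\,\rho^{-j}e^{-uT}\le\prod_{i\ge1}\frac1{1-e^{-ui}/\rho}=\exp\Big(\sum_{l\ge1}\frac{\rho^{-l}}{l(e^{ul}-1)}\Big)\le e^{2/(\rho u)}.$$
Taking $u=(\rho D)^{-1/2}$ gives $p(T,j)\le\rho^je^{12\sqrt{D/\rho}}$. This last piece is therefore short at scale $D$. The composition rule shows that $A$ is short at scale $D$, with $c=5$. ∎

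### A.3 Proof of the Memory Bounds

**Lemma 5 (Saturation makes the task modular).** *If a multiset $A$ in $[D]$ is $q$-saturated, then*
$$\mathrm{MNNS}(A)=\min\{|s|:s\in\mathcal S(A)+2q\mathbb Z\}.$$

*Proof.* Write $A=qR\uplus E$, with $R$ as in the definition. Then $q\le D$, and $\mathcal S(R)$ contains every integer in $[-2D,2D]$ with the parity of $T(R)$. Let $s$ attain the minimum on the right, so $|s|\le q$. It suffices to show that $s\in\mathcal S(A)$.

All signed sums of $qR$ are congruent to $qT(R)$ modulo $2q$. So some signing of $E$ has a sum $s_E\equiv s-qT(R)\pmod{2q}$. Among these signings, choose one that differs in the fewest places from the greedy signing, which always moves its partial sum toward zero and ends in $[-D,D]$.

The two signings differ in at most $q-1$ places. Otherwise, a nonempty subset of the differing signed terms would sum to $0$ modulo $q$. Reverting those terms would preserve $s_E$ modulo $2q$, contradicting minimality.

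Hence $|s_E|\le D+2(q-1)D$. The integer $(s-s_E)/q$ has the parity of $T(R)$ and absolute value at most $2D$. It belongs to $\mathcal S(R)$, so $s\in\mathcal S(A)$. ∎

**Proof of Proposition 2.** *Upper bound.* The reasoner has two modes. In the first, it stores a code of its prefix. At each step it decodes the prefix, adds the new integer, and runs Proposition 1.

When a modulus $q$ is returned, the reasoner enters the second mode permanently. It stores $q$, the total modulo $2q$, and the core of the prefix given by Lemma 1 with modulus $q$ and scale $D$. At each later step it updates the total, adds the new integer to the core, and applies Lemma 1 again. The core always has the same subset sums modulo $q$ as the prefix.

In the first mode, the answer is computed by dynamic programming. In the second, the full input $A$ is $q$-saturated, because saturation passes to larger multisets. The stored data determine $\mathcal S(A)+2q\mathbb Z$, and Lemma 5 gives the answer. Every stored multiset has $O(D)$ elements, so each step takes time $\mathrm{poly}(D)$.

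The multiset in a thought also has at most $n-1$ elements. For every $\rho\ge1$, the thought therefore has at most
$$(n-1)\log\rho+O\big(\sqrt{D/\rho}+\log^5D\big)$$
bits. Taking $\rho=1$ gives $O(\sqrt D)$, which covers $n\ge\lfloor\sqrt D\rfloor$ and all bounded $D$. For $\log^5D\le n<\lfloor\sqrt D\rfloor$, taking $\rho=D/n^2$ gives $(n-1)\log(D/n^2)+O(n)$. For $n<\log^5D$, we instead store the prefix directly in $(n-1)\lceil\log D\rceil$ bits, and here $\log D=(1+o(1))\log(D/n^2)$. This proves both upper bounds.

*Lower bound.* Let $1\le j\le n-1$ and $2Lj\le D$. Consider prefixes that list a $j$-element subset $A$ of $\{L,\dots,2L-1\}$. Then $T(A)<D$, and the only subset sums of $A$ in $[L,2L)$ are its elements.

For $b\in[D-1]$, continue the prefix with $n-j-1$ copies of $D$ and one more integer. That integer is $b$ if the number of copies is even, and $D-b$ otherwise. Every signed sum of the continuation is $\pm b$ modulo $2D$, and the values $\pm b$ are attained. Since $T(A)<D$, the answer is $0$ exactly when $b\in\mathcal S(A)$.

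Any two different prefixes $A,A'$ are separated by some $b$.

- If their totals differ, let $b$ be the larger total.
- If both totals equal $T$, choose $\tau\in A\setminus A'$ and let $b=|T-2\tau|$. Then $b\in\mathcal S(A)\setminus\mathcal S(A')$. Moreover $b\ne0$, since otherwise the other elements of $A$ would sum to $\tau$, forcing a second copy of $\tau$.

These prefixes must produce distinct thoughts. With $L=\lfloor D/(2j)\rfloor$, we obtain
$$W(n,D)\ge\binom Lj\ge\Big\lfloor\frac D{2j^2}\Big\rfloor^{j}.$$
The choice $j=n-1$ gives the asymptotic lower bound. For the uniform bound, take $j=\lfloor k/2\rfloor\ge k/3$. Since $2D/k^2\ge2$, we have $\lfloor D/(2j^2)\rfloor\ge\lfloor2D/k^2\rfloor\ge(2D/k^2)^{1/2}$. Thus $\log W(n,D)\ge\Lambda/6$. ∎

**Proof of the remark on sampling.** Take $j=\lfloor\sqrt D/2\rfloor\ge4$ and $L=2j$. Encode $j$ bits by choosing one integer from each pair $\{L+2i,L+2i+1\}$, for $0\le i<j$. The total $T$ takes $j+1$ possible values, all at least $4L$. Given $T$ and the thought after this prefix, the continuation with $b=T-2(L+2i)$ recovers bit $i$ with probability at least $2/3$. A one-way message that allows any requested one of $j$ bits to be recovered with this probability has $\Omega(j)$ bits (Kremer et al., 1999). The thought therefore has $\Omega(j)-O(\log j)$ bits. ∎

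### A.4 Construction of the CoT2 Model

**Proof of Proposition 3.** Pad the thoughts of Proposition 2 to a common length of $B=O(\Lambda)$ bits. Introduce $2B$ tokens $(i,0),(i,1)$ with one-hot embeddings. Represent a string $\xi$ by the average of the tokens $(i,\xi_i)$. Embed the integers $0,\dots,D$ by their binary expansions, written with entries $\pm1$. This takes $O(\log D)=O(\Lambda)$ further coordinates.

A constant number of positional coordinates hold keys, queries, and flags for the first and last steps. Prompt position $t$ has key $(\cos\frac{2\pi t}n,\sin\frac{2\pi t}n)$, and all other positions have key zero. The position that produces $z_t$ uses the key of prompt position $t$ as its query. Saturated attention then returns $a_t$.

Each step of Proposition 2 is computed by a Boolean circuit of size $\mathrm{poly}(D)$. The same circuit serves all steps, given the flags. The feed-forward block recovers the stored bits by multiplying the thought by $B$. It simulates the circuit using $\neg u=1-u$ and $u\wedge w=\mathrm{ReLU}(u+w-1)$, and writes the result to $O(\Lambda)$ reserved coordinates.

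Before the last step, the linear head gives equal positive logits to the $B$ tokens of the new string, and zero to all others. Saturating the softmax produces their uniform average. At the last step, the head takes inner products with the $\pm1$ expansion of the answer, which selects the answer token.

For the converse, there are at most $\binom{v+B-1}B\le(e(1+v/B))^B$ averages of $B$ tokens. There are at most $2^{d\beta}$ vectors with $d$ coordinates of $\beta$ bits. Both claims now follow from Proposition 2. ∎

### A.5 Proof of the Lower Bound for Linear Reasoners

We use the following theorem of Forster et al. (2001). If a real $N_1\times N_2$ matrix $Q$ has all entries of absolute value at least $\gamma>0$, then every real matrix with the same signs has rank at least
$$\gamma\sqrt{N_1N_2}\,/\,\|Q\|,\tag{2}$$
where $\|Q\|$ is the spectral norm.

**Lemma 6 (Intersecting progressions).** *Let $J$ be a large integer. Index rows by pairs $(p,i)$ with $p\in(4J,6J]$ prime and $0\le i<p$. Index columns by pairs $(r,i')$ with $r\in(6J,8J]$ prime and $0\le i'<r$. Put $f=1$ if $i+px=i'+ry$ for some integers $x,y\in[-J,J]$, and $f=0$ otherwise. Every matrix that is positive where $f=1$ and negative where $f=0$ has rank $\Omega(J/\log^2J)$.*

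*Proof.* Let $I_p=\{-pJ,\dots,pJ+p-1\}$, and define $I_r$ in the same way. The numbers $i+px$ are exactly the members of $I_p$ congruent to $i$ modulo $p$. We have $I_p\subseteq I_r$ and $|I_p|=p(2J+1)<pr$. So $f$ equals the number of $z\in I_p$ with $z\equiv i\pmod p$ and $z\equiv i'\pmod r$. Define
$$Q_{(p,i),(r,i')}=\sum_{z\in I_p}\Big(\mathbf 1\{z\equiv i\bmod p\}-\frac1p\Big)\Big(\mathbf 1\{z\equiv i'\bmod r\}-\frac1r\Big).$$
The first factor sums to zero over $I_p$. Hence this entry is $f-\theta$, where
$$\theta=\frac1p\,\big|\{z\in I_p:z\equiv i'\bmod r\}\big|.$$
This $\theta$ is within $1/p$ of $(2J+1)/r$, so it lies in $[\frac15,\frac12]$ for large $J$. Thus $Q$ has the required signs, and its entries have absolute value at least $1/5$.

Write $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$. Expanding both factors in nontrivial additive characters gives $Q=UGV^*$. Here $U$ and $V$ are block-diagonal Fourier matrices with orthonormal columns, and
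$$G_{(p,a),(r,b)}=\frac1{\sqrt{pr}}\sum_{z\in I_p}\mathrm e\Big(z\Big(\frac ap-\frac br\Big)\Big),\qquad1\le a<p,\quad1\le b<r.$$
If $\delta$ is the distance from $a/p-b/r$ to the nearest integer, this entry has absolute value at most $1/(8J\delta)$.

All the fractions $a/p$ and $b/r$ are distinct modulo 1 and have denominators at most $8J$. They are therefore separated by at least $(8J)^{-2}$. Every absolute row sum and column sum of $G$ is at most
$$\frac2{8J}\sum_{u=1}^{64J^2}\frac{64J^2}u=O(J\log J).$$
Schur's test gives $\|Q\|=O(J\log J)$. By the prime number theorem, $Q$ has $\Omega(J^2/\log J)$ rows and columns. Now apply (2). ∎

**Proof of Proposition 4.** Take $J=\lfloor\sqrt{nD}/50\rfloor$ in the first regime and $J=2^{\lfloor n/2\rfloor-6}$ in the second. Let $K=\lfloor D/(48J)\rfloor$. Then $K\ge1$ and $2J/K\le192J^2/D$. This last quantity is at most $0.08n$ in the first regime and at most $1$ in the second. In the first regime we also have $\log(2J+1)\le n/4+\log n$. For large $n$, both regimes therefore satisfy
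$$\log(2J+1)+\frac{2J}K+1\le\lfloor n/2\rfloor-2,\qquad\lceil n/2\rceil-2\le2J.\tag{3}$$

*Generating an interval.* Build a multiset in $[K]$ with total $2J$ by repeatedly adding $\min\{T+1,\,K,\,2J-T\}$, where $T$ is the current total. Its subset sums are all of $\{0,\dots,2J\}$. At most $\log(2J+1)$ additions use $T+1$, at most $2J/K$ use $K$, and at most one uses $2J-T$. Replacing an element $u\ge2$ by $1$ and $u-1$ increases the size by one and preserves the subset sums. By (3), we obtain such multisets $X$ and $Y$ with exactly $\lfloor n/2\rfloor-2$ and $\lceil n/2\rceil-2$ elements.

*The inputs.* For a row $(p,i)$ and a column $(r,i')$ of Lemma 6, let the two halves of the input list
$$6pX\uplus\{6i+2,\,6i+3\}\qquad\text{and}\qquad6rY\uplus\{6i'+1,\,6i'+4\}.$$
All these integers are at most $48JK\le D$. The signed sums of the two halves are
$$12px+\{\pm1,\pm(12i+5)\}\qquad\text{and}\qquad12ry+\{\pm3,\pm(12i'+5)\},$$
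where $x,y$ range over the integers in $[-J,J]$.

Every signed sum of the full input is even, and $3-1=2$ is attained. Reducing modulo 12 shows that a zero sum must use $12i+5$ and $12i'+5$ with opposite signs. Such a sum exists exactly when $f=1$. The answer is therefore $0$ when $f=1$, and $2$ when $f=0$.

*The rank bound.* In a linear reasoner, the score of $0$ minus the score of $2$ is an inner product of two vectors in $\mathbb R^d$. One is the thought after the first half, and the other depends only on the second half. These differences form a matrix of rank at most $d$ with the signs in Lemma 6. Hence $d=\Omega(J/\log^2J)$, which gives both bounds. ∎
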